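# Minimax Regret of Private and Byzantine-Proof Cooperation on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cooperative bandit, agents on a network face the same $K$-armed problem and exchange messages that travel one edge per round. We ask how much they can gain from one another when each agent's arms and messages must be $\epsilon$-differentially private while, at the same time, $f$ agents may forge, alter or drop messages. We give an answer for every network and every horizon. The governing quantity is the number of agents that remain within distance $t$ of a given agent after the worst deletion of $O(f)$ others. It yields an explicit lower bound on each agent's regret. A single protocol that knows nothing about the edges of the network matches this bound for almost every agent, for the worst agent, and in the sum over agents, up to logarithmic factors and a constant factor in $f$. On well-connected networks the factor in $f$ disappears. There, apart from communication delay, the optimal group regret of $M$ agents is of order $(\sqrt{KM}+f)(\sqrt T+1/\epsilon)+K/\epsilon$, up to logarithmic factors and the trivial cap $MT$. The term $f/\epsilon$ is the cost of requiring privacy and robustness together.

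**Keywords:** multi-armed bandits; differential privacy; Byzantine agents; vertex connectivity

## 1 Introduction

Devices that face a common decision problem can learn faster by pooling their experience. In an open network, a device has two reasons to hesitate. Its messages may expose the people behind its data, and the messages it receives may be false. The second risk grows with distance, because every relay has a chance to tamper with a report.

Dubey and Pentland [1] raised both concerns for the cooperative stochastic bandit and gave a separate algorithm for each. Their Byzantine agents corrupt reports at random, and their bounds scale with the clique covering number of a power of the graph. They noted that the two goals seem to conflict, since privacy favors aggregated statistics while robust estimation favors raw samples. They left open whether both can be met at once, and what happens under adversarial corruption.

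We address both problems, along with the question behind them: on a given network, how much can each agent safely gain from the others? Our contributions are as follows.

1. We prove a finite-time lower bound for every agent of every network (Theorem 1). It applies to fully interactive protocols that know the network. It also confirms the suspected conflict: there are problems on which either requirement alone allows regret $\tilde O(\sqrt T)$, while the two together force linear regret.

2. We give a decentralized protocol that is private and tolerates $f$ colluding Byzantine agents, including dishonest relays (Theorem 2). It needs no knowledge of the edges and no connectivity assumption.

3. We show that the two bounds match on every network, up to logarithmic factors and a factor of 10 in $f$ (Theorem 3). The protocol exploits pairs of agents that no small deletion can pull apart. The lower bound needs one small deletion that isolates an agent from nearly everyone. A packing lemma for length-bounded vertex cuts connects these two notions.

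Section 2 sets up the problem. Sections 3 and 4 give the two bounds, and Section 5 compares them. Related work and closing remarks follow. Proofs that are sketched in the text are given in full in the Appendix.

## 2 Background and Preliminaries

**The Cooperative Bandit.** The agents are the vertices $V=[M]$ of an undirected graph $G$. An instance consists of $K\ge2$ reward distributions on $[0,1]$, with means $\mu_a$ and gaps $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. In each round $t\le T$, agent $v$ pulls an arm $A_{v,t}$, observes an independent reward, and broadcasts a finite string to its neighbors. A recipient knows which neighbor sent each string. The regret of $v$ is
$$R_v(T)=\mathbb E\sum_{t\le T}\Delta_{A_{v,t}}.$$
Agents have private coins and share a public random seed. They have no cryptographic tools.

**Byzantine Agents.** An unknown set $B$ of agents is fixed before the seed is drawn. These agents collude. They know the instance, the graph, the seed and everything that has happened so far, and they may send different strings to different neighbors. The remaining agents are *honest*. For a protocol $\Pi$, let
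$$\mathcal R_v(\Pi,f)=\sup R_v(T),$$
where the supremum runs over instances, sets $B\not\ni v$ with $|B|\le f$, and attacks. This is the guarantee that $\Pi$ gives to $v$. The *group regret* $\sum_{v\notin B}R_v(T)$ is at most $\sum_v\mathcal R_v(\Pi,f)$.

**Differential Privacy.** An agent's *output* in a round is its arm and its broadcast. Its *input* is the collection of strings it receives. For a fixed seed, let $\pi_v(o\,\|\,i,x)$ be the probability that $v$ produces the output sequence $o$ when it is fed the inputs $i$ and the rewards $x$.

**Definition 1 (Private protocol).** A protocol is $\epsilon$-private if
$$\pi_v(o\,\|\,i,x)\le e^\epsilon\,\pi_v(o\,\|\,i,x')$$
for every seed, every $v,o,i$, and all reward sequences $x,x'$ that differ in one entry.

The inputs are arbitrary, so this protects $v$ over the whole horizon even if everyone else colludes and sees its arms. Throughout, $0<\epsilon\le1$.

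**The Rate.** Define
$$r(t,m)=\min\left\{t,\ \left(\sqrt{\frac Km}+\min\Big\{1,\frac fm\Big\}\right)\left(\sqrt t+\frac1\epsilon\right)+\frac K{m\epsilon}\right\}.$$
This will be the regret per agent over $t$ rounds in a group of $m$ agents. It is nondecreasing in $t$ and nonincreasing in $m$, and
$$r(at,m)\le ab\;r(t,bm)\qquad\text{for all }a,b\ge1.\tag{1}$$

For $v\notin F$, let $\mathcal N_F(v,t)$ be the set of vertices within distance $t$ of $v$ in $G-F$. Put
$$m_v(k,t)=\min_{F\not\ni v,\ |F|\le k}|\mathcal N_F(v,t)|,\qquad \Phi_v=\max_{1\le t\le T}r\big(t,\ m_v(9f,t-1)\big).$$
Taking $t=1$ shows that $\Phi_v\ge1$. We write $L=\lceil\ln(15KMT^2)\rceil$. The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ hides powers of $L$.

## 3 Limits of Private and Byzantine-Proof Cooperation

**Theorem 1 (Lower bound).** *Let $\Pi$ be any $\epsilon$-private protocol, which may depend on $G$. For all $k,f\ge0$, every agent $v$ and every $t\le T$,*
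$$\mathcal R_v(\Pi,k+f)\ge c\;r\big(t,m_v(k,t-1)\big).$$
*In particular, $\mathcal R_v(\Pi,10f)\ge c\,\Phi_v$. Moreover, some instance and some attack by at most $f$ agents give group regret at least $cM\,r(T,M)$.*

*Proof (Sketch).* The adversary silences $k$ agents, so that only $m=m_v(k,t-1)$ agents can influence the first $t$ arms of $v$. Privacy limits how differently each of them can behave on two nearby instances. If the difference is small in aggregate, the group cannot tell the instances apart. If it is of order $f/m$ per agent, then $f$ randomly placed Byzantine agents can cancel it. See Appendix A. ∎

**Remark 1 (The Conflict Between Privacy and Robustness).** Take a complete network with $K=2$ and $M=T$. By Corollary 1 below, privacy alone at level $\epsilon=1/T$ allows regret $\tilde O(\sqrt T)$ per agent. The same holds with $f=M/10$ Byzantine agents and no privacy requirement. Under both requirements, the term $f/(M\epsilon)$ forces regret $\Omega(T)$. The noise that honest agents must add gives Byzantine agents room to lie undetected.

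**Remark 2 (Clique Covers).** A star has diameter two, so its square is a single clique. Yet one Byzantine center reduces every leaf to the single-agent rate $r(T,1)$. Clique covers of power graphs therefore do not describe regret once relays are adversarial.

## 4 Private and Byzantine-Proof Bandits

### 4.1 Message-Passing

Call $u$ a *$t$-partner* of $v$ if $u\in\mathcal N_F(v,t)$ for every set $F$ of at most $3f$ vertices other than $u$ and $v$. Let $P_v(t)$ be the set of $t$-partners of $v$. For $t\ge1$ it contains $v$ and all its neighbors.

A *flood of length $n$* takes $n$ rounds. Agent $v$ keeps a set of statements, called ledger $F$, for each $F\not\ni v$ with $|F|\le2f$. Each ledger starts with the statements that $v$ originates. In every round $v$ broadcasts its ledgers, and adds to its ledger $F$ the ledger $F$ of each neighbor outside $F$. We use floods in three ways.

- **Greetings.** Each agent $u$ originates $(\text{hello},u)$. Agent $v$ calls $u$ a *peer* if this statement is in all its ledgers $F$ with $u\notin F$.
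- **Reports.** Each agent originates a list under its own name. From a peer $u$, agent $v$ *accepts* a well-formed list that appears under $u$'s name in all its ledgers $F$ with $u\notin F$ and $|F|\le f$. If there is not exactly one such list, it uses a list of zeros.
- **Rejections.** Agents originate statements $(\text{reject},a)$ that carry no name. Agent $v$ *confirms* such a statement if it is in all its ledgers $F$ with $|F|\le f$.

**Lemma 1 (Delivery).** *Let $|B|\le f$, let $v$ be honest, and let all three floods have length $n$.*

*(a) Every honest agent in $P_v(n)$ is a peer of $v$.*

*(b) From every honest peer, $v$ accepts the true list.*

*(c) Every statement confirmed by $v$ was originated by an honest agent. Conversely, $v$ confirms a statement if, for every $F\not\ni v$ with $|F|\le f$, some agent in $\mathcal N_{F\cup B}(v,n)$ originates it.*

*Proof.* By induction on rounds, ledger $F$ contains every statement originated in $\mathcal N_{F\cup B}(v,n)$. If $F\supseteq B$, it contains nothing else. This gives (a) and (c).

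For (b), let $u$ be an honest peer, and let $F$ avoid $u$ and $v$ with $|F|\le f$. The greeting of $u$ reached ledger $F\cup B$, so $u\in\mathcal N_{F\cup B}(v,n)$. Hence its list reaches ledger $F$. Ledger $B$ contains no other list under $u$'s name. ∎

Greetings are sent before any data are collected. By (b), the adversary cannot bias an estimate by looking at honest reports and then choosing which ones to deliver.

### 4.2 Robust Estimation

The *$b$-trimmed mean* of $g$ numbers discards the $b$ largest and the $b$ smallest and averages the rest. It is nondecreasing in each number, and we allow the value $-\infty$.

**Lemma 2 (Trimmed mean).** *Let $g\ge\max\{3b,1\}$, and let all but at most $b$ of the $g$ numbers be designated good. Suppose that each good number is within $w$ of $\mu$, and that their deviations from $\mu$ sum to at most $w\sqrt{2gL}$ in absolute value. Then the distance from the $b$-trimmed mean to $\mu$ is at most*
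$$\rho=\frac{3w\,(\sqrt{2gL}+3b)}g.\tag{2}$$

*Proof.* At most $b$ numbers lie outside $[\mu-w,\mu+w]$, so every retained number lies inside. The retained set is obtained from the good set by removing at most $2b$ numbers and adding at most $b$. Its deviations therefore sum to at most $w\sqrt{2gL}+3bw$ in absolute value. Divide by $g-2b\ge g/3$. ∎

### 4.3 Private Byzantine-Proof Elimination

**Algorithm 1** (protocol $\Pi^*$, for agent $v$). The inputs are $M,K,T,f,\epsilon$ and the seed. All arms start active. Unless told otherwise, the agent pulls its lowest-numbered active arm. For $n=1,2,4,\dots$, phase $n$ has five steps.

1. **Greet.** Run a greeting flood of length $n$ to find the peers.
2. **Sample.** For each scale $\ell\in\{1,2,4,\dots,n\}$, divide $n$ rounds into $\ell$ equal slots. The seed assigns an independent uniform arm to every slot of every agent.
   - If the assigned arm is inactive, the slot's report is $-\infty$.
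   - Otherwise, pull that arm throughout the slot and replace each reward $x$ by a Bernoulli$(x)$ bit. The report is $(\text{sum of bits}+Z)\,\ell/n$, where $Z$ is a fresh integer with $\Pr(Z=z)\propto e^{-\epsilon|z|}$.
3. **Share.** Flood the list of reports for $n$ rounds, and accept a list from each peer.
4. **Estimate.** For each arm $a$, active or not, and each scale $\ell$, form two trimmed means of the reports for $(a,\ell)$.
   - The first uses the agent's own reports, with $b=0$.
   - The second uses the reports of all peers, with $b=\lceil2f\ell/K\rceil+2L$.

   An estimate is formed only if its number $g$ of reports is at least $\max\{3b,1\}$. Its radius $\rho$ is given by (2), with $w=\sqrt{L\ell/n}+L\ell/(\epsilon n)$. *Reject* arm $a$ if one of its estimates satisfies $\hat\mu+\rho<\hat\mu'-\rho'$ for some estimate $\hat\mu'$ of any arm, with radius $\rho'$.
5. **Eliminate.** Flood the rejections for $n$ rounds. Deactivate the arms whose rejections are confirmed, unless this would leave no active arm.

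**Algorithm Description.** Agents never need to agree on the active set. An agent that has dropped an arm reports $-\infty$, which can only lower estimates of an arm already shown to be suboptimal. The scales let one agent serve receivers with very different numbers of peers. The random assignment keeps Byzantine reports from being concentrated on one arm, which is why the terms of $r$ involving $f$ do not grow with $K$.

**Lemma 3 (Privacy Guarantee).** *The protocol $\Pi^*$ is $\epsilon$-private.*

*Proof.* Fix the seed and the inputs. Apart from the new reports in Step 3, every output is determined by earlier outputs. Hence $\pi_v(o\,\|\,i,x)$ is an indicator that does not depend on $x$, times one factor for each finite report broadcast so far. A reward enters at most one factor. It changes that slot's sum of bits by at most one, so it changes the factor by a ratio of at most $e^\epsilon$. ∎

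An agent learns quickly if it has many partners, or if it cannot be cut off from agents that do. Accordingly, let
$$\sigma_v(t)=\min_{F\not\ni v,\ |F|\le2f}\ \max_{u\in\mathcal N_F(v,t)}|P_u(t)|.$$
Set $s_v(t)=\sigma_v(t)$ if $\sigma_v(t)>9f$, and $s_v(t)=1$ otherwise. Let $U_v$ be the maximum of $r(t,s_v(t))$ over powers of two $t\le T$.

**Theorem 2 (Upper bound).** *On every network and for every agent $v$,*
$$\mathcal R_v(\Pi^*,f)\le CL^4\,(1+U_v).$$

*Proof (Sketch).* With high probability, no honest agent ever rejects the best arm. An agent with at least $m>9f$ partners has a scale at which all its radii are $\tilde O(r(n,m)/n)$, so it rejects every arm with a larger gap. Lemma 1(c) passes these rejections on to $v$. Summing over phases gives the bound. See Appendix B. ∎

**Corollary 1 (Well-connected networks).** *Suppose that $M>9f$, and that deleting any $3f$ or fewer vertices leaves a connected graph of diameter at most $D$, where $D\ge1$. Then*
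$$c\,r(T,M)\ \le\ \inf_{\Pi\ \epsilon\text{-private}}\mathcal R_v(\Pi,f)\ \le\ CL^4\big(D+r(T,M)\big)\qquad\text{for every }v.$$
*The minimax group regret obeys the same bounds multiplied by $M$.*

*Proof.* For $t\ge D$ we have $s_v(t)=M$, and for $t<D$ we have $r(t,\cdot)<D$. Apply Theorem 2, and Theorem 1 with $k=0$. ∎

**Remark 3 (Dependence on the Gaps).** In the proof of Theorem 2, regret stops accumulating once the elimination threshold falls below the smallest positive gap $\Delta$. In the setting of Corollary 1, the group regret is therefore
$$\tilde O\left(MD+\frac{K+f^2/M}{\Delta}+\frac{\sqrt{KM}+K+f}{\epsilon}\right).$$

## 5 Optimality on Arbitrary Networks

It remains to compare $U_v$ with $\Phi_v$. An agent with few partners can be separated from most other agents one at a time, but each separation may use a different set of vertices. The lower bound needs a single small set that works against almost all of them at once. Such a set need not exist for a given agent. The next lemma constructs such sets for many agents simultaneously.

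Let $h=\lceil\log_2 2M\rceil$, and for $t\ge1$ let $\tau(t)=\lfloor t/(8h^2)\rfloor$.

**Lemma 4 (Packing).** *Let $Y$ be a nonempty set of vertices, each having at most $m$ $t$-partners. Then there are $y_1,\dots,y_p\in Y$ and sets $W_i\not\ni y_i$ such that the neighborhoods $\mathcal N_{W_i}(y_i,\tau(t))$ are pairwise disjoint, and*
$$p\ge\frac{|Y|}{2(m+3f)},\qquad\sum_{i=1}^p|W_i|\le6fp.$$

*Proof (Sketch).* We repeatedly split a piece of the graph between two vertices that are not partners, copying their separating set into both new pieces. Each split adds only $3f$ copies, so the average boundary stays below $6f$. The separating set may leave long paths intact. We cut these at a radius that few vertices of $Y$ are close to. See Appendix C. ∎

**Theorem 3 (Main theorem).** *On every network, every $\epsilon$-private protocol $\Pi$ satisfies $\mathcal R_v(\Pi,10f)\ge c\,\Phi_v$ for all $v$. The $\epsilon$-private protocol $\Pi^*$, which does not depend on the edges of the network, satisfies the following.*

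*(a) For every $\delta\in(0,1)$, all but at most $\delta M$ agents have $\mathcal R_v(\Pi^*,f)\le CL^8\,\Phi_v/\delta$.*

*(b) $\max_v\mathcal R_v(\Pi^*,f)\le CL^6\max_v\Phi_v$.*

*(c) $\sum_v\mathcal R_v(\Pi^*,f)\le CL^7\sum_v\Phi_v$.*

*Proof (Sketch).* Suppose that many agents have few partners, yet keep large neighborhoods after every deletion of $9f$ vertices. Lemma 4 then produces more disjoint large neighborhoods than the graph can hold. This gives (a). For (b) and (c), we show that these neighborhoods consist of agents that are themselves poorly supported, and iterate the count. See Appendix C. ∎

**Remark 4 (Exceptional Agents).** No protocol attains $\tilde O(\Phi_v)$ for every agent of every network. Join $v$ to $20f$ hubs, give each hub $f$ leaves, and take $K=2$, $\epsilon=1$ and $T=f^2$. Then $\Phi_v=O(1)$. A Byzantine hub can simulate its leaves, so each branch acts as one agent with $(f+1)T$ rewards. The attack in Appendix A.3 then applies with $\alpha=1/160$ and $\Delta=c/\sqrt{fT}$, and forces regret $\Omega(\sqrt f)$ on $v$.

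**Remark 5 (Dependence on $f$).** Write $\Phi(f)=\sum_v\Phi_v$. When $f$ is a multiple of 10, the best possible sum of guarantees against $f$ Byzantine agents lies between $c\,\Phi(f/10)$ and $CL^7\Phi(f)$. These can be far apart, for example when $f$ is comparable to the degrees. However, $\Phi$ is nondecreasing and varies by a factor of at most $2M$ in total. So on every network, the ratio $\Phi(f)/\Phi(f/10)$ is bounded by a universal constant for at least half of the budgets $f=10,100,\ldots\le M$.

**Remark 6 (Without Privacy).** The lower bounds for the terms of $r$ that contain $\sqrt t$ do not use privacy, and these terms determine the order of $r$ at $\epsilon=1$. With $\epsilon=1$, Theorem 3 therefore also characterizes Byzantine-proof cooperation with no privacy requirement.

## 6 Related Work

**Multi-Agent Bandits with Byzantine Agents.** Vial et al. [2] bound an agent's regret in terms of its number of malicious neighbors when the honest agents are connected. Zhu et al. [3] show that trimming neighbors' reports can improve on independent UCB. Hu et al. [4] state a speed-up in the size of an agent's neighborhood, and leave a gap to the lower bound open. Their stated bound has no term that persists as neighborhoods grow, whereas Theorem 1 requires one when a fixed fraction of agents is Byzantine. Both [3] and [4] limit the Byzantine agents per neighborhood, which permits more of them overall than our model does. Under a total budget, Corollary 1 shows that an agent can benefit from the entire network even when its degree is small.

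With a trusted server and a Byzantine fraction $\alpha$, Mitra et al. [5] obtain regret $\tilde O((\alpha+M^{-1/2})\sqrt{dT})$ per agent for $d$-dimensional linear bandits. They also prove a lower bound $\Omega(\alpha\sqrt T)$, which is one of the terms in Theorem 1. Our protocol builds on successive elimination [6]. Barnea et al. [7] propagate eliminations through a network of honest agents.

**Private and Robust Learning.** Private elimination appears in [8], and the single-agent lower bound of order $\sqrt{KT}+K/\epsilon$ in [9]. The closest work that combines privacy with Byzantine agents is that of Jadbabaie et al. [10]. They study linear bandits with a central controller, obtain regret of order $T^{3/4}$ in general, and leave the optimal rates open.

Trimming local averages follows Yin et al. [11]. Our lower bound adapts the contamination argument of Chen et al. [12], the manipulation attacks on locally private protocols of Cheu et al. [13], and the factorization of interactive transcripts used in [14].

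**Fault-Tolerant Networks.** Reliable transmission between highly connected vertices is due to Dolev [15]. Enumerating candidate fault sets is a standard device; see, for example, [16]. The splitting in Lemma 4 is modeled on Gomory and Hu [17] and on the proof of Mader's theorem on highly connected subgraphs [18]. The choice of radius is region growing [19], charged to the smaller side as in [20].

We are not aware of an earlier finite-time characterization of Byzantine-proof regret that applies to each network separately, with or without privacy.

## 7 Conclusion

Privacy and tolerance to adversarial agents can be achieved together. Their joint cost, including the effect of delays, is governed by the size of the neighborhoods that survive the deletion of $O(f)$ agents.

Several questions remain. We have not optimized the logarithmic factors or the factor of 10 in the budget. The protocol uses a public seed, assumes that the Byzantine set is fixed in advance, and keeps $M^{O(f)}$ ledgers. Finally, Theorem 3(c) characterizes the sum of the agents' individual guarantees. On poorly connected networks, a protocol willing to abandon a few honest agents may achieve a smaller worst-case group regret. We have determined that quantity only in the setting of Corollary 1.

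## Appendix

### A Proof of Theorem 1

We first treat a closed system of $m$ agents that run an $\epsilon$-private protocol for $t$ rounds. Call an attack *local* if each Byzantine agent broadcasts on the basis of the seed, its own coins and its own inputs.

**Claim.** *There is a distribution over instances, sets $B$ with $|B|\le f$, and local attacks, such that every agent $v$ has $\mathbb E[\mathbf 1\{v\notin B\}R_v(t)]\ge c\,r(t,m)$.*

#### A.1 Strategies and instances

Fix the seed. A *strategy* is a nonnegative function $q(o_{1:j}\,\|\,i_{1:j-1})$, for $j\le t$, that equals 1 at $j=0$ and satisfies
$$\sum_{o_j}q(o_{1:j}\,\|\,i_{1:j-1})=q(o_{1:j-1}\,\|\,i_{1:j-2}).$$
Any strategy can be played locally, by sampling each output from the ratio of consecutive values. When agents play strategies independently, the probability of a transcript of outputs is the product of their values.

Let $0<\Delta\le1/8$. In the Bernoulli instance $\nu^1$, arm 1 has mean $\frac12+\Delta$ and the other arms have mean $\frac12$. For $a\ne1$, the instance $\nu^a$ is obtained by raising arm $a$ to $\frac12+2\Delta$. The KL divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+2\Delta)$ is at most $16\Delta^2$.

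Let $E_v$ be the event that $v$ pulls arm 1 more than $t/2$ times. The gaps of the arms pulled by $v$ sum to at least $\Delta t/2$ on $E_v^c$ under $\nu^1$, and on $E_v$ under $\nu^a$.

On $\nu^a$, an honest agent $u$ plays the strategy $q_u^a(o\,\|\,i)=\mathbb E\,\pi_u(o\,\|\,i,x)$, where each $x_j$ is drawn independently from the arm named in $o_j$. Let $n_{u,a}$ be the number of times $o$ names arm $a$. Then $q_u^a$ and $q_u^1$ vanish together, and elsewhere
$$\big|\ln(q_u^a/q_u^1)\big|\le4\epsilon\Delta\,n_{u,a}.\tag{3}$$
To see this, change the laws of these $n_{u,a}$ rewards one at a time. Let $A_0$ and $A_1$ be the conditional expectations of $\pi_u$ given that the current reward is 0 or 1. The change moves the expectation by
$$2\Delta|A_1-A_0|\le2\Delta(e^\epsilon-1)\min\{A_0,A_1\}\le4\epsilon\Delta\min\{A_0,A_1\}.$$
The expectations before and after the change are both at least $\min\{A_0,A_1\}$. Their ratio is therefore at most $1+4\epsilon\Delta$ in either direction.

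#### A.2 The terms involving $K$

Take $B=\emptyset$, and let $\mathbb P^a$ be the joint law of the seed and the transcript under $\nu^a$. Put $y=4\epsilon\Delta t$. We show that
$$\sum_{a\ne1}\mathrm{KL}(\mathbb P^1\|\mathbb P^a)\le m\min\{16\Delta^2t,\ y,\ y^2\}.\tag{4}$$

Revealing the rewards as well can only increase the divergence. The chain rule and $\sum_an_{u,a}\le t$ then give the first bound.

Next, let $z_{u,a}=\ln(q_u^a/q_u^1)$, evaluated on the transcript. The product form gives $\mathrm{KL}(\mathbb P^1\|\mathbb P^a)=-\sum_u\mathbb E^1z_{u,a}$. By (3), $\sum_{a\ne1}|z_{u,a}|\le y$, which gives the second bound.

The third bound follows from the second if $y>1$, so let $y\le1$. Replacing only the strategy of $u$ by $q_u^a$ again gives a probability distribution on transcripts, so $\mathbb E^1e^{z_{u,a}}=1$. Hence
$$-\mathbb E^1z_{u,a}=\mathbb E^1\big[e^{z_{u,a}}-1-z_{u,a}\big]\le\mathbb E^1z_{u,a}^2.$$
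Since $\sum_{a\ne1}z_{u,a}^2\le y^2$, this proves (4).

Now choose
$$\Delta t=\min\left\{\frac t8,\ \frac1{16}\max\Big\{\sqrt{\frac{Kt}m},\ \frac K{m\epsilon},\ \frac1\epsilon\sqrt{\frac Km}\Big\}\right\}.\tag{5}$$
The right side of (4) is at most $K/4$, so some $a\ne1$ has divergence at most $1/2$. Pinsker's inequality gives $\mathbb P^1(E_v^c)+\mathbb P^a(E_v)\ge1/2$ for every $v$. Under a uniform choice between $\nu^1$ and $\nu^a$, every agent thus has regret at least $\Delta t/8$.

#### A.3 The terms involving $f$

Let $f\ge1$ and $\alpha=\frac18\min\{1,f/m\}$. Choose
$$\Delta t=\min\left\{\frac t8,\ \frac\alpha4\max\Big\{\sqrt t,\frac1\epsilon\Big\}\right\}.\tag{6}$$
For each agent $u$, we construct strategies $\bar q_u,d_u^1,d_u^2$ such that
$$q_u^1=(1-\alpha)\bar q_u+\alpha d_u^1,\qquad q_u^2=(1-\alpha)\bar q_u+\alpha d_u^2.\tag{7}$$
By (6), at least one of the following cases applies.

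- *Case $4\Delta\sqrt t\le\alpha$.* By Pinsker's inequality, the laws of the agent's table of potential rewards under $\nu^1$ and $\nu^2$ are within total variation $\sqrt{8\Delta^2t}\le\alpha$. They therefore share a mixture component of weight $1-\alpha$. Running the honest code on tables drawn from this component and from the two remainders gives (7).
- *Case $4\epsilon\Delta t\le\alpha$.* By (3), $q_u^2\ge(1-\alpha)q_u^1$. Take $\bar q_u=d_u^1=q_u^1$ and $d_u^2=(q_u^2-(1-\alpha)q_u^1)/\alpha$. The last function is nonnegative and satisfies the linear identities, so it is a strategy.

Mark each agent independently with probability $\alpha/(1+\alpha)$. A marked agent plays $d_u^2$ under $\nu^1$ and plays $d_u^1$ under $\nu^2$. Averaged over its mark, agent $u$ plays the same strategy under both instances, namely
$$\frac{(1-\alpha)\bar q_u+\alpha d_u^1+\alpha d_u^2}{1+\alpha}.$$

Condition on $v$ being unmarked, which has probability at least $8/9$. Applying (7) to $v$ shows that the two transcript laws are within total variation $\alpha\le1/8$. By Markov's inequality, more than $f$ agents are marked with probability at most $\alpha m/f\le1/8$. After excluding that event, the probabilities of $E_v^c$ under $\nu^1$ and of $E_v$ under $\nu^2$ still sum to at least $5/8$.

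Choose between the two instances uniformly. Let $B$ be the marked set if it has at most $f$ elements, and otherwise make no attack. Then every $v$ satisfies
$$\mathbb E[\mathbf 1\{v\notin B\}R_v(t)]\ge\frac12\cdot\frac89\cdot\frac58\cdot\frac{\Delta t}2\ge\frac{\Delta t}8.$$
The larger of (5) and (6) is at least $c\,r(t,m)$, and (5) suffices when $f=0$. This proves the Claim.

#### A.4 Isolating an agent

Let $F$ attain $m_v(k,t-1)$, and put $S=\mathcal N_F(v,t-1)$. Run $\Pi$ on $S$ alone, delivering nothing from outside $S$. This closed system is $\epsilon$-private, because Definition 1 allows arbitrary inputs. The Claim supplies an instance and a local attack, by at most $f$ agents other than $v$, with $R_v(t)\ge c\,r(t,|S|)$.

Use the same attack on $G$, and also make the agents in $F$ Byzantine and silent. Couple the rewards and coins of the two systems. An agent at distance at most $t-2$ from $v$ in $G-F$ has all its neighbors in $S\cup F$. By induction on $j$, every agent at distance at most $t-j$ has the same outputs in both systems through round $j$. So $v$ pulls the same first $t$ arms. This proves the individual bound.

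For the group bound, apply the Claim to the whole network with $t=T$, and sum over $v$. ∎

### B Proof of Theorem 2

Fix an instance, an optimal arm $a^*$, a set $B$ with $|B|\le f$, and an attack.

**The good event.** For each slot of an honest agent, let $X$ be the report it would produce if its assigned arm were active, drawing extra rewards and noise when necessary. The actual report is $X$ or $-\infty$. Conditional on the seed and the history through Step 1 of a phase, all peer sets are fixed, and that phase's variables $X$ are independent.

Consider the following events in every completed phase.

- **(E1)** In every honest slot, the average of the bits is within $\sqrt{L\ell/n}$ of its mean, and $|Z|\le L/\epsilon$.
- **(E2)** For every estimate made by an honest agent, the following holds for its honest slots. The centered bits sum to at most $\sqrt{gLn/\ell}$ in absolute value, and the variables $Z\,\mathbf 1\{|Z|\le L/\epsilon\}$ sum to at most $(L/\epsilon)\sqrt{2gL}$ in absolute value.
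- **(E3)** For every $a$ and $\ell$, at most $2f\ell/K+2L$ scale-$\ell$ slots of $B$ are assigned to $a$. For every honest $u$ and each $S\in\{\{u\},\,P_u(n)\setminus B\}$, at least $0.9|S|\ell/K-5L$ scale-$\ell$ slots of $S$ are assigned to $a$.

By Hoeffding's inequality and the tail bound $\Pr(|Z|>x)\le2e^{-\epsilon x}$, (E1) fails with probability at most $4e^{-L}$ per slot. The truncated noise is symmetric, so Hoeffding's inequality also shows that (E2) fails with probability at most $4e^{-L}$ per estimate. The counts in (E3) are binomial, because $B$ is independent of the seed. By Chernoff's inequalities, each of those bounds fails with probability at most $e^{-L}$.

There are at most $MT$ slots, $2KMT$ estimates and $3KMT$ counts. All the events therefore hold with probability at least $1-15KMTe^{-L}\ge1-1/T$. Their failure contributes at most 1 to the regret, so assume that they hold.

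**The optimal arm survives.** Lemma 1(b) shows that each estimate uses the true reports of its honest slots. Replace these reports by the variables $X$. Events (E1)–(E3) then give the hypotheses of Lemma 2, with the honest slots designated good. By monotonicity, every actual estimate of an arm $a$ satisfies
$$\hat\mu\le\mu_a+\rho.\tag{8}$$
If all honest agents start the phase with $a^*$ active, then every estimate of $a^*$ also satisfies
$$\hat\mu\ge\mu_{a^*}-\rho.\tag{9}$$
In that case no honest agent rejects $a^*$, and by Lemma 1(c) none deactivates it. By induction, (9) holds in every completed phase, and the exception in Step 5 never applies.

**Size of the radii.** Fix phase $n$ and an honest agent $u$. Let either $m=1$, using the agent's own reports, or $9f<m\le|P_u(n)|$, using its peers' reports. We claim that $u$ rejects every arm $a$ with
$$\Delta_a>CL^2\,r(n,m)/n.\tag{10}$$

Gaps are at most 1, so we may assume that $r(n,m)<n$. Let $\ell\ge1$ be the least power of two for which $\lambda:=m\ell/K\ge128L$. If $\ell>1$, then $\ell\le256LK/m$. In particular, if $\ell>n$, then $r(n,m)\ge\sqrt{nK/m}\ge n/(16\sqrt L)$, and no arm satisfies (10) for $C$ large. So assume that $\ell\le n$.

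For the peer estimates, $|P_u(n)\setminus B|\ge8m/9$. Lemma 1(a) and (E3) give $g\ge0.8\lambda-5L$ for every arm, while $3b\le\frac23\lambda+9L$. For the agent's own estimates, $g\ge0.9\lambda-5L$ and $b=0$. In both cases $g\ge\max\{3b,\lambda/2\}$, so every arm has an estimate at scale $\ell$.

If $\ell>1$, then $\rho\le Cw$, and
$$n\rho\le C\left(L\sqrt{\frac{nK}m}+\frac{L^2K}{m\epsilon}\right).$$
If $\ell=1$, we are using peer estimates. Then $f/m<1$ and $b/g\le4f/m+6L/\lambda$, so
$$n\rho\le CL\left(\sqrt n+\frac1\epsilon\right)\left(\sqrt{\frac{LK}m}+\frac fm\right).$$
In either case $\rho\le CL^2r(n,m)/n$. By (8) and (9), an arm is rejected if its gap exceeds four times the largest of these radii. This proves the claim.

**Summing the regret.** Let $v$ be honest and put $m=s_v(n)$. If $m=1$, then $v$ itself rejects every arm satisfying (10), and it confirms its own rejections.

Otherwise $m=\sigma_v(n)>9f$. For every $F\not\ni v$ with $|F|\le f$, the set $\mathcal N_{F\cup B}(v,n)$ contains an agent with at least $m$ $n$-partners. That agent is honest and rejects every arm satisfying (10). By Lemma 1(c), $v$ confirms these rejections.

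Thus every arm that $v$ pulls in phase $2n$ has gap at most $CL^2U_v/n$. That phase lasts at most $2n(4+\log_2 2n)\le CLn$ rounds. There are at most $CL$ phases, and the first lasts four rounds. The total regret is at most $CL^4(1+U_v)$. ∎

### C Proofs for Section 5

#### C.1 Proof of Lemma 4

Write $\tau=\tau(t)$ and $\gamma=1/(2h)$. We maintain *pieces* $Q_1,\dots,Q_p\subseteq V$ that cover $V$. A vertex is *shared* if it lies in more than one piece, and $W_i$ denotes the set of shared vertices of $Q_i$. Some vertices of $Y$ are *live*, and each piece $Q_i$ has a live *leader* $y_i$. We preserve the following invariant:
$$\text{every live }y\in Q_i\text{ is unshared and satisfies }\mathcal N_{W_i}(y,\tau)\subseteq Q_i.\tag{11}$$
Initially there is one piece, $V$. All of $Y$ is live, and the leader is any vertex of $Y$.

**Splitting a piece.** Suppose that a piece $Q$, with shared set $W$ and leader $y'$, contains a live vertex $y\notin P_{y'}(t)$. Choose a set $F$ of at most $3f$ vertices, avoiding $y$ and $y'$, such that their distance in $G-F$ exceeds $t$. Let $H=G[Q\setminus F]$. Their distance in $H$ also exceeds $t$.

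The $H$-balls of radius $t/2$ around $y$ and $y'$ are disjoint. One of them, with center $z\in\{y,y'\}$, therefore contains at most half of the live vertices of $Q$. Let $N(d)$ be the number of live vertices within $H$-distance $d$ of $z$. We have $N(0)=1$ and $(1+\gamma)^{2h^2}\ge2^h>M$. Hence some integer $0\le j<2h^2$ satisfies
$$N\big((2j+2)\tau\big)\le(1+\gamma)\,N(2j\tau).\tag{12}$$
Note that $(2j+2)\tau\le4h^2\tau\le t/2$.

Let $A$ be the $H$-ball of radius $(2j+1)\tau$ around $z$. Replace $Q$ by the two pieces
$$A\cup(F\cap Q)\qquad\text{and}\qquad Q\setminus A.$$
They intersect exactly in $F\cap Q$. Kill the live vertices in $F\cap Q$, and those whose $H$-distance from $z$ lies in $(2j\tau,(2j+2)\tau]$. Both $y$ and $y'$ survive. They lie in different new pieces, and we make them the leaders.

**The invariant is preserved.** The other pieces and their shared sets do not change. Let $x$ be a surviving live vertex in a new piece $Q'$. The shared set of $Q'$ is
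$$W'=(W\cap Q')\cup(F\cap Q),$$
so $x$ is unshared. By the choice of the killed vertices, the $H$-ball of radius $\tau$ around $x$ lies in $Q'$.

Consider a path of length at most $\tau$ from $x$ in $G-W'$. We show by induction along the path that it stays in $Q'\setminus W'$. Suppose that the vertices so far do, and let $x'$ be the next one. Those vertices avoid $W$, so either $x'\in W$ or $x'\in\mathcal N_W(x,\tau)$. In both cases $x'\in Q$, by (11).

Since $x'\notin W'$, we have $x'\notin F$. The path up to $x'$ is therefore a path in $H$ of length at most $\tau$, and so $x'\in Q'$. This proves (11) for the new pieces.

**Counting.** Each split creates a new leader, so the process stops. At that point every live vertex is a partner of its leader, and at most $mp$ vertices are live.

The sets $F$ kill at most $3f(p-1)$ vertices. By (12), we can account for the other kills in a split by charging $\gamma$ to each live vertex within distance $2j\tau$ of $z$. Whenever a vertex is charged, the number of live vertices in its piece is at least halved. Each vertex is thus charged at most $h$ times, and the total charge is at most $\gamma h|Y|=|Y|/2$. It follows that
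$$|Y|\le mp+3fp+|Y|/2,$$
which is the required bound on $p$.

Let $d(x)$ be the number of pieces containing $x$. A split increases $\sum_x(d(x)-1)$ by at most $3f$. Therefore
$$\sum_i|W_i|=\sum_{x:\,d(x)\ge2}d(x)\le2\sum_x\big(d(x)-1\big)\le6f(p-1).$$
Finally, (11) places $\mathcal N_{W_i}(y_i,\tau)$ inside $Q_i\setminus W_i$, and these sets are pairwise disjoint. ∎

#### C.2 Comparing the two graph parameters

**Lemma 5.** *Fix integers $t,m\ge1$, and write $\tau=\tau(t)$, $s_v=s_v(t)$ and $m_v=m_v(9f,\tau)$. For every $\lambda\ge1$,*
$$\big|\{v:s_v\le m,\ m_v>\lambda m\}\big|\le20M/\lambda.\tag{13}$$
*Moreover,*
$$\big|\{v:s_v\le m\}\big|\le2\,\big|\{v:m_v\le40m\}\big|.\tag{14}$$

*Proof.* Suppose first that $m\le9f$. If $s_v\le m$, then $\deg v<|P_v(t)|\le\sigma_v(t)\le9f$. Deleting the neighbors of $v$ shows that $m_v=1$, and both claims follow.

Now let $m>9f$. For $0\le j\le h$, let $X_j$ be the set of vertices $v$ with the following property: for some $F_v\not\ni v$ with $|F_v|\le2f$, every vertex of $\mathcal N_{F_v}(v,t-j\tau)$ has at most $m$ $t$-partners. Then $X_0=\{v:s_v\le m\}$.

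Fix $j<h$, and put $Y=\{v\in X_j:m_v>\lambda m\}$. We claim that
$$|Y|\le20\,|X_{j+1}|/\lambda.\tag{15}$$
Assume that $Y\ne\emptyset$ and apply Lemma 4. It gives $p\ge3|Y|/(8m)$. Since $\sum_i|W_i|\le6fp$, at least $p/7\ge|Y|/(20m)$ indices have $|W_i|\le7f$.

For each such index, consider $\mathcal N_{W_i\cup F_{y_i}}(y_i,\tau)$. At most $9f$ vertices have been deleted, so this set has more than $\lambda m$ vertices. By the triangle inequality in $G-F_{y_i}$, it is contained in $X_{j+1}$. These sets are pairwise disjoint, which proves (15).

Taking $j=0$ in (15) gives (13). For (14), take $\lambda=40$ and let $N=|\{v:m_v\le40m\}|$. Then $|X_j|\le N+|X_{j+1}|/2$ for all $j<h$. Iterating gives $|X_0|\le2N+M2^{-h}<2N+1$. ∎

#### C.3 Proof of Theorem 3

The lower bound is Theorem 1, and privacy is Lemma 3. For $1\le t\le T$ we have $t/(8h^2)\le\tau(t)+1\le T$. So (1) gives, for every $\lambda\ge1$,
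$$m_v(9f,\tau(t))\le\lambda m\quad\Longrightarrow\quad r(t,m)\le8h^2\lambda\,\Phi_v.\tag{16}$$
Let $J=1+\lfloor\log_2T\rfloor$. Both $h$ and $J$ are at most $CL$.

**Part (a).** Set $\lambda=20hJ/\delta$. Apply (13) to each of the $J$ powers of two $t\le T$ and each $m\in\{1,2,4,\dots,2^{h-1}\}$. This excludes at most $\delta M$ agents in total.

For any other agent $v$ and any such $t$, choose the power of two $m$ in $[s_v(t),2s_v(t))$. Then $m_v(9f,\tau(t))\le2\lambda s_v(t)$. By (16),
$$U_v\le16h^2\lambda\,\Phi_v\le CL^4\Phi_v/\delta.$$
Theorem 2 and $\Phi_v\ge1$ now give (a).

**Parts (b) and (c).** Fix $x>0$ and a power of two $t\le T$. If the set $\{v:r(t,s_v(t))>x\}$ is nonempty, let $m$ be the largest value of $s_v(t)$ on it. The set is contained in $\{v:s_v(t)\le m\}$, and $r(t,m)>x$. By (14) and (16), its size is at most twice the number of agents with $320h^2\Phi_v>x$. Taking the union over $t$ gives
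$$\big|\{v:U_v>x\}\big|\le2J\,\big|\{v:320h^2\Phi_v>x\}\big|.$$
The choice $x=320h^2\max_v\Phi_v$ shows that $\max_vU_v\le320h^2\max_v\Phi_v$. Integrating over $x$ shows that $\sum_vU_v\le640Jh^2\sum_v\Phi_v$. Theorem 2 and $\Phi_v\ge1$ complete the proof. ∎
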